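\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathsf{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}

\title{Exact Opportunistic Repair in Distributed Storage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a storage system with opportunistic repair, the number $d$ of helper nodes is chosen from a set $D$ each time a node fails. Aggarwal, Tian, Vaishampayan and Chen found the storage-bandwidth tradeoff of such systems under functional repair and left exact repair open. For all $n>d_1\ge k\ge2$ and every corner point of the optimal tradeoff of linear exact-repair codes with $d_1$ helpers, we construct a linear code that attains this point and can also be repaired exactly from any $d$ helpers, $k\le d\le d_1$. The download per helper grows by the factor $(d_1-k+1)/(d-k+1)$, and a new outer bound shows that no linear code on that tradeoff has a smaller factor. It follows that, for $|D|>1$ and $d_1=\max D$, linear exact-repair codes can be optimal for all $d\in D$ at once if and only if a node stores at most a fraction $\sigma/(k\sigma-1)$ of the file, where $\sigma=\sum_{i=0}^{k-1}(d_1-k+1)^i$. Up to this threshold, and at every storage level when $k=2$, exact repair achieves the whole functional-repair region. For $k\ge3$ and larger storage, we determine the linear exact-repair region when one value of $d$ is a bottleneck. The rest of the region remains open.
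\end{abstract}

\section{Introduction}

An erasure-coded storage system spreads a file over $n$ nodes so that any $k$ of them suffice to read it. Nodes fail regularly, and each replacement is filled with data downloaded from $d$ surviving helpers. Dimakis {\em et al.} \cite{Dimakis} showed that this download can be traded against the storage per node. The two ends of their tradeoff are the minimum storage (MSR) and minimum bandwidth (MBR) points.

That tradeoff assumes functional repair, under which the contents of a node may change when it is replaced. Exact repair restores the lost contents, so the code stays fixed, but it can cost more \cite{Tian433}. For a single value of $d$, exact repair by linear codes is now understood. Elyasi and Mohajer \cite{Cascade} constructed cascade codes, Duursma, Li and Wang \cite{Moulin} obtained the same parameters from multilinear algebra, and Tian \cite{TianLinear} proved that these parameters are optimal among linear codes. They are also optimal among all codes when $d=k$ \cite{TianKD} and when $k=4$ \cite{Mohajer}.

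The number of nodes that are able to help varies over time. Aggarwal, Tian, Vaishampayan and Chen \cite{ATVC} therefore studied opportunistic repair, where one code has to serve every $d$ in a set $D$. Under functional repair they characterized the achievable region, found the storage threshold below which a code can be optimal for all $d\in D$ together, and computed the loss above it. They listed general exact-repair constructions as an open problem. At the MSR point, such codes were obtained asymptotically by Cadambe {\em et al.} \cite{Cadambe} and with finite node size by Ye and Barg \cite{YeBarg}; see also \cite{MMK,LLT}. Mahdaviani, Khisti and Mohajer \cite{MKM} treated the MBR point of the smallest $d\in D$. We are not aware of earlier optimal exact-repair codes for several values of $d$ at the interior corner points.

In this work we give exact-repair counterparts of the three results of \cite{ATVC}. Our main tool is a new family of codes. They have the cascade parameters for a prescribed number of helpers, and for every smaller number $d\ge k$ they have the least download that a linear code with those parameters can have. From them we obtain the precise no-loss threshold for linear exact repair, and the precise loss above it when the largest $d$ is served optimally. We also show that the main theorem of \cite{ATVC} remains true under exact repair up to the new threshold, and everywhere when $k=2$. For $k\ge3$ and larger storage, our characterization of the region assumes that one degree is a bottleneck. Our new converse results are for linear codes.

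The construction has the following property. Once the nodes that take no part in a repair are removed, the code splits into a code with the cascade parameters for the actual number of helpers and a part that can be repaired like an MSR code. Several ingredients come from earlier work. Component codes are linked along a tree, as in \cite{Cascade}. The first summand is repaired through a homotopy identity in an exterior algebra, an idea from \cite{Moulin}. The second is repaired by varying the evaluation point of the failed node, which is the method of \cite{YeBarg}. The converse modifies one step in the lifted-rank argument of \cite{TianLinear}.

Section II describes the model and the known tradeoffs. Section III states our results, Section IV notes their consequence for reliability, and Section V concludes. The proofs are in the appendices.

\section{Background and System Model}

\subsection{Opportunistic Exact Repair}

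Throughout, $k\ge2$ and $D=\{d_1,\ldots,d_l\}$ with $n>d_1>\cdots>d_l\ge k$. We write $s_d=d-k+1$. A file of $\M$ symbols is encoded into $n$ nodes of at most $\alpha$ symbols each, and any $k$ nodes determine the file. For every $d\in D$, every failed node and every set of $d$ other nodes, each of these helpers sends at most $\beta_d$ symbols computed from its own contents. The messages must determine the contents of the failed node, and they may depend on the helper set.

The code is linear if all these maps are linear over a finite field. A tuple $(\alpha,(\beta_d)_{d\in D},\M)$ with $\M>0$ is {\em linearly achievable} if it is a limit of positive multiples of parameter tuples of linear exact-repair codes.

\subsection{Known Tradeoffs}

By \cite[Theorem 1]{ATVC}, opportunistic functional repair is possible if and only if
\begin{equation}
\sum_{i=0}^{k-1}\min\Big(\alpha,\ \min_{d\in D}(d-i)\beta_d\Big)\ge\M. \label{eq:func}
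\end{equation}
In particular, every exact-repair code satisfies \eqref{eq:func}, whether or not it is linear. For $\alpha\ge\M/k$, let $\beta_d^*(\alpha)$ be the least $\beta_d$ allowed by \eqref{eq:func} when $D=\{d\}$. For $|D|>1$, these values satisfy \eqref{eq:func} jointly if and only if \cite[Theorem 2]{ATVC}
\begin{equation}
\alpha\le\alpha_o=\frac{(1+s_{d_1})\M}{k(1+s_{d_1})-1}. \label{eq:alphao}
\end{equation}

For exact repair with one value of $d$, the relevant numbers are the cascade triples \cite{Cascade}
\[
A_m=\sum_{w=0}^m\binom kw(d-k)^{m-w},\qquad
B_m=\sum_{w=1}^m\binom{k-1}{w-1}(d-k)^{m-w},\qquad
F_m=kA_m-\binom k{m+1},
\]
where $0\le m\le k$ is called the mode and $0^0=1$. We write $A_m(d)$ and so on when $d$ needs to be shown. Mode $0$ is the triple $(1,0,0)$. The numbers $A_m$ and $B_m$ are the coefficients of $x^m$ in $(1+x)^k/(1-(d-k)x)$ and $x(1+x)^{k-1}/(1-(d-k)x)$. Hence
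\begin{equation}
A_m-s_dB_m=\binom{k-1}{m},\qquad (k-1)A_m+s_dB_m-F_m=\binom{k-1}{m+1},\qquad B_m+B_{m+1}=A_m\ \ (m<k). \label{eq:id}
\end{equation}
Define
\[
C_d(\alpha,\beta)=\max\Big\{\sum_{m=1}^k c_mF_m:\ c_m\ge0,\ \sum_{m=1}^k c_mA_m\le\alpha,\ \sum_{m=1}^k c_mB_m\le\beta\Big\}.
\]
By \cite[Theorem 1]{TianLinear}, a tuple with $D=\{d\}$ is linearly achievable if and only if $\M\le C_d(\alpha,\beta_d)$. Let $\beta_d^e(\alpha)$ be the least such $\beta_d$ for given $\M$ and $\alpha\ge\M/k$. By the same theorem, $\beta_d^e$ is convex and nonincreasing. Its graph joins the points $\M(A_m,B_m)/F_m$, $m=k,k-1,\ldots,1$, by line segments and is horizontal after the last one.

\subsection{A Motivating Example}

Let $n=6$, $k=3$ and $D=\{4,5\}$. Mode $2$ for five helpers is $(\alpha,\beta_5,\M)=(13,4,38)$, and then \eqref{eq:func} requires $\beta_4\ge6$. Observe that
\[
(13,6,38)=(7,3,20)+(6,3,18).
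\]
The summands are the parameters of a cascade code and of an MSR code for four helpers, so storing two such codes side by side gives $\beta_4=6$. But if they are repaired separately from five helpers, the second needs $2$ symbols per helper and the first needs at least $\beta_5^e=35/17$. The total exceeds $4$. Our code has $\beta_5=4$, and it decomposes in this way after any one node is removed. The decomposition is allowed to depend on the removed node.

\section{Results on Exact Opportunistic Repair}

We begin with the codes on which all of our achievability results rest.

\begin{theorem}\label{thm:code}
Let $2\le k\le d_0<n$, $1\le m\le k$ and $L=\operatorname{lcm}(1,\ldots,n-k)$. Over every finite field with more than $nL$ elements, there is a linear code with $\alpha=L^nA_m(d_0)$ and $\M=L^nF_m(d_0)$ that can be repaired exactly from any $d$ helpers, for every $k\le d<n$, with
\[
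\beta_d=\frac{d_0-k+1}{d-k+1}\,L^nB_m(d_0)\quad\text{if } d\le d_0,\qquad\qquad
\beta_d=\frac{\alpha}{d-k+1}\quad\text{if } d>d_0.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:code}.
\end{proof}

The case $m=k$ gives the MSR parameters already attained in \cite{YeBarg}. The other modes allow us to describe the achievable region away from that point. Call $d_0\in D$ a {\em bottleneck} of a tuple if, for all $d\in D$,
\[
s_d\beta_d\ge s_{d_0}\beta_{d_0}\ \text{ when } d<d_0,\qquad\qquad
\beta_d\ge\min\Big(\frac{\alpha}{s_d},\frac{d_0\beta_{d_0}}{d}\Big)\ \text{ when } d>d_0.
\]
For instance, $d_1$ is a bottleneck whenever it minimizes $s_d\beta_d$. Also put
\begin{equation}
\alpha_e(d)=\frac{\sigma_d\,\M}{k\sigma_d-1},\qquad \sigma_d=A_{k-1}(d)=1+s_d+s_d^2+\cdots+s_d^{k-1}. \label{eq:alphae}
\end{equation}

\begin{theorem}\label{thm:region}
Consider a tuple $(\alpha,(\beta_d)_{d\in D},\M)$.
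\begin{enumerate}
\item[(a)] If $d_0$ is a bottleneck, the tuple is linearly achievable if and only if $\M\le C_{d_0}(\alpha,\beta_{d_0})$.
\item[(b)] If $\alpha\le\alpha_e(d_1)$, or if $k=2$, the tuple is linearly achievable if and only if \eqref{eq:func} holds. In these cases neither nonlinear codes nor functional repair can do better.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:region}.
\end{proof}

We next ask when one code can be optimal for all $d\in D$. Optimality could be measured against the functional-repair curves or against the linear exact-repair curves. The two choices lead to the same answer.

\begin{theorem}\label{thm:noloss}
Let $|D|>1$ and $\alpha\ge\M/k$. The following are equivalent.
\begin{enumerate}
\item[(i)] $(\alpha,(\beta_d^*(\alpha))_{d\in D},\M)$ is linearly achievable.
\item[(ii)] $(\alpha,(\beta_d^e(\alpha))_{d\in D},\M)$ is linearly achievable.
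\item[(iii)] $\alpha\le\alpha_e(d_1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:noloss}. Passing from functional repair to linear exact repair thus replaces $1+s_{d_1}$ in \eqref{eq:alphao} by the geometric sum in \eqref{eq:alphae}. The no-loss interval always extends past the MSR point. It is unchanged for $k=2$ and strictly shorter for $k\ge3$.

Above the threshold some degree has to incur a loss. The last theorem gives this loss when the code is optimal for the largest degree. It is the exact-repair counterpart of \cite[Theorem 3]{ATVC}.

\begin{theorem}\label{thm:loss}
Let $\alpha\ge\M/k$ and $\beta_{d_1}=\beta_{d_1}^e(\alpha)$. Then $(\alpha,(\beta_d)_{d\in D},\M)$ is linearly achievable if and only if
\[
\beta_d\ge\frac{d_1-k+1}{d-k+1}\,\beta_{d_1}^e(\alpha)\qquad\text{for all } d\in D.
\]
\end{theorem}

The proof is in Appendix \ref{app:loss}. The converse uses new outer bounds that involve two degrees at once. For $k=3$, one of them says that every linear code satisfies
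\[
(2s_d+1)\M\le(3s_d+1)\alpha+(2s_d^2+2s_d+1)\beta_d+s_d\,s_{d'}\beta_{d'}\qquad\text{for all } d,d'\in D.
\]

Table \ref{tab:ex} illustrates the results for $n=10$, $k=5$ and $D=\{7,9\}$, the example used in \cite{ATVC}. Each row is optimal for nine helpers. The last two columns compare the best $\beta_7$ of such a code with that of a linear code designed for seven helpers only. They agree in modes $4$ and $5$, and the loss in the other modes is at most five percent.

\begin{table}[ht]
\centering
\caption{Corner points for $n=10$, $k=5$, $D=\{7,9\}$, up to scaling of each row}
\label{tab:ex}
\begin{tabular}{c|rrrrr}
$m$ & $\M$ & $\alpha$ & $\beta_9$ & $\beta_7$ & $\beta_7^e(\alpha)$\\ \hline
1 & 35 & 9 & 1 & 1.667 & 1.588\\
2 & 220 & 46 & 8 & 13.333 & 13.174\\
3 & 965 & 194 & 38 & 63.333 & 63.250\\
4 & 3904 & 781 & 156 & 260 & 260\\
5 & 15625 & 3125 & 625 & 1041.667 & 1041.667
\end{tabular}
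\end{table}

\section{Mean Time to Data Loss}

The reliability analysis in \cite[Section IV]{ATVC} is carried out at the MSR point. It takes the repair time to be proportional to the download per helper, and the only property of the code that it uses is $\beta_d=\beta_k/(d-k+1)$. The codes of Theorem \ref{thm:code} with $d_0=n-1$ have this property in every mode, and space sharing preserves it. The serial and parallel repair models of \cite{ATVC} therefore apply along the entire linear exact-repair tradeoff for $n-1$ helpers.

When failures are much slower than repairs, the leading term of the mean time to data loss in these models is the product of the repair rates divided by the product of the failure rates. Using all surviving nodes instead of $k$ of them multiplies this term by $\prod_{d=k}^{n-1}(d-k+1)=(n-k)!$. So the gain found in \cite{ATVC} is available with exact repair at every point of that tradeoff.

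\section{Conclusions}

We have shown that a linear exact-repair code can be optimal for a given number of helpers and still be repaired from fewer helpers, and we have determined the least bandwidth with which this can be done. This gives the no-loss threshold for linear exact repair. It also shows that the functional-repair region is achieved with exact repair up to that threshold, and for $k=2$.

Three questions remain. For $k\ge3$ and $\alpha>\alpha_e(d_1)$, we have not determined the region when no degree is a bottleneck. Apart from Theorem \ref{thm:region}(b), our converse statements are proved only for linear codes. Finally, the factor $L^n$ in the node size is large, and we do not know how far it can be reduced.

\appendices

\section{Proof of Theorem \ref{thm:code}}\label{app:code}

Put $r=n-k$ and $s_0=d_0-k+1$. Let $\F$ be the given field and $K=\F(z)$. For $a\in K$, write $\lfloor a\rfloor$ for its polynomial part. Let $\cO\subset K$ be the ring of rational functions of degree at most $0$.

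\subsection{The Code}

For $s\ge1$, let $\mathcal T_s$ be the rooted tree whose root $o$ has $s$ children and whose other vertices have $s-1$ children each. A vertex $v$ has depth $|v|$ and $\kappa_v$ children, denoted $vq$ for $1\le q\le\kappa_v$.

Let $\Lambda$ be the exterior algebra over $K$ on $e_0,\ldots,e_{k-1}$. The letter $I$ always denotes a subset of $\{1,\ldots,k-1\}$, and $e_I$ is the ordered product of the $e_i$ with $i\in I$. Let $X$ be the free graded left $\Lambda$-module with one generator $g_v$ of degree $|v|$ for each $v\in\mathcal T_{s_0}$. The monomials $e_Ig_v$ and $e_Ie_0g_v$ form a $K$-basis of $X$, and each graded piece $X_t$ has finite dimension. Since
\[
(1+x)^{k-1}\Big(1+\frac{s_0x}{1-(s_0-1)x}\Big)=\frac{(1+x)^k}{1-(d_0-k)x},
\]
there are $A_t(d_0)$ pairs $(I,v)$ with $|I|+|v|=t$.

A {\em check} is a $K$-linear map $f:X_{m+1}\to K$ of the form
\begin{equation}
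f(e_Ig_o)\in\F,\qquad f(e_Ie_0g_v)=a_{I,v},\qquad f(e_Ig_{vq})=\lfloor a_{I,v}/z^q\rfloor, \label{eq:check}
\end{equation}
where $a_{I,v}$ is any polynomial of degree at most $r-s_0+\kappa_v$. This bound is $r$ at the root and $r-1$ elsewhere. The checks therefore form an $\F$-space of dimension
\begin{equation}
rA_m(d_0)+\binom{k-1}{m}+\binom{k-1}{m+1}=rA_m(d_0)+\binom{k}{m+1}. \label{eq:count}
\end{equation}

Let $X^\emptyset$ be the $\F[z]$-span of the monomials. For $\lambda\in\F$, its {\em fiber} at $\lambda$ is $X(\lambda)=X^\emptyset/(z-\lambda)X^\emptyset$. Put
\[
p(\lambda)=e_0+\sum_{i=1}^{k-1}\lambda^{r+i}e_i,\qquad N(\lambda)=p(\lambda)X_m(\lambda)\subseteq X_{m+1}(\lambda).
\]
The vectors $e_Ip(\lambda)g_v$ with $|I|+|v|=m$ form a basis of $N(\lambda)$, so $\dim N(\lambda)=A_m(d_0)$. A check acts on $N(\lambda)$ by evaluation at $z=\lambda$. For distinct nonzero $\lambda_1,\ldots,\lambda_n$, define the component code
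\[
\mathcal C(\lambda_1,\ldots,\lambda_n)=\Big\{(c_1,\ldots,c_n):\ c_i\in N(\lambda_i),\ \ \sum_{i=1}^n f(c_i)=0\text{ for every check } f\Big\},
\]
in which node $i$ stores $c_i$.

\begin{lemma}\label{lem:interp}
Given $r$ distinct elements $\lambda\in\F$ and a linear functional on each of the spaces $N(\lambda)$, some check restricts to all of these functionals.
\end{lemma}
\begin{proof}
The value of $f$ on $e_Ip(\lambda)g_v$ is $a_{I,v}(\lambda)+\sum_{i=1}^{k-1}\lambda^{r+i}f(e_Ie_ig_v)(\lambda)$. Set the constants in \eqref{eq:check} to zero. The sum then vanishes for $v=o$, and otherwise it depends only on polynomials attached to the parent of $v$. So we can choose the $a_{I,v}$, of degree less than $r$, by interpolation in order of increasing depth.
\end{proof}

By Lemma \ref{lem:interp}, a codeword that vanishes on $k$ nodes also vanishes on the other $r$. Thus any $k$ nodes determine the codeword. By \eqref{eq:count}, the component code has dimension at least $F_m(d_0)$, and we store $F_m(d_0)$ file symbols in it.

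Now choose $nL$ distinct nonzero elements $\lambda_{i,b}\in\F$, for $1\le i\le n$ and $1\le b\le L$. The code of Theorem \ref{thm:code} is the direct sum of the $L^n$ components $\mathcal C(\lambda_{1,b_1},\ldots,\lambda_{n,b_n})$. It has the stated $\alpha$ and $\M$, and it remains to repair it.

\subsection{Removing the Unused Nodes}

We use the splitting theorem for vector bundles on the projective line \cite{HM,Hess} in the following form. Let $V$ be a finite-dimensional $K$-space. Let $V'$ be the $\F[z]$-span of a basis and $V^\infty$ the $\cO$-span of a basis; we call these {\em lattices}. Then there are an $\F[z]$-basis $(b_i)$ of $V'$ and integers $\delta_i$, the {\em indices}, such that $(z^{\delta_i}b_i)$ is an $\cO$-basis of $V^\infty$. Three consequences are immediate.
\begin{enumerate}
\item[(P1)] If some $\delta_i<0$, then a nonzero functional maps $V'$ into $\F[z]$ and $V^\infty$ into $z^{-1}\cO$, namely the $i$th coordinate.
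\item[(P2)] If all $\delta_i\ge0$, then for every $\xi\in V$ there is $[\xi]\in V'$ with $z(\xi-[\xi])\in V^\infty$. It is obtained by taking the polynomial part of each coordinate.
\item[(P3)] $\sum_i\delta_i$ is the degree of the determinant of any basis of $V^\infty$ written in any basis of $V'$.
\end{enumerate}

Let $\Lambda^\infty$ be the $\cO$-subalgebra of $\Lambda$ generated by $z^{-r}e_0,e_1,\ldots,e_{k-1}$. Put
\[
\hat g_o=g_o,\qquad \hat g_{vq}=z(g_{vq}-z^{-q}e_0g_v),\qquad X^\infty=\sum_v\Lambda^\infty\hat g_v .
\]
Since $e_0^2=0$, the elements
\begin{equation}
e_Ig_o,\qquad z^{-(r-s_0+\kappa_v)}e_Ie_0g_v,\qquad z(e_Ig_{vq}-z^{-q}e_Ie_0g_v) \label{eq:basis}
\end{equation}
form an $\cO$-basis of $X^\infty$. Comparison with \eqref{eq:check} shows that the checks are exactly the functionals that map $X^\emptyset_{m+1}$ into $\F[z]$ and $X^\infty_{m+1}$ into $\cO$.

Fix a component, a failed node $j$ and a set $H$ of $d$ helpers. Put $s=s_d$. Let $Z$ be the set of evaluation points of the $n-1-d=r-s$ remaining nodes, and define
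\[
\pi=\prod_{\lambda\in Z}(z-\lambda),\qquad
\varepsilon=\frac1\pi\Big(e_0+\sum_{i=1}^{k-1}(z^{r+i}\bmod\pi)\,e_i\Big).
\]
Let $\Lambda^Z$ be the $\F[z]$-subalgebra generated by $\varepsilon,e_1,\ldots,e_{k-1}$, and let $X^Z=\sum_v\Lambda^Zg_v$. We record three facts.

First, $\pi X^Z\subseteq X^\emptyset\subseteq X^Z$. So for $\lambda\notin Z$ the fiber of $X^Z$ at $\lambda$ is $X(\lambda)$, and likewise for $\Lambda^Z$.

Second, $\pi\varepsilon$ takes the value $p(\lambda)$ at each $\lambda\in Z$. So a check vanishes on $N(\lambda)$ for all $\lambda\in Z$ if and only if every $f(e_I\varepsilon g_v)$ is a polynomial, that is, $f(X^Z_{m+1})\subseteq\F[z]$. We call such an $f$ a {\em $Z$-check}. Every codeword satisfies
\begin{equation}
f(c_j)+\sum_{i\in H}f(c_i)=0\qquad\text{for every $Z$-check } f. \label{eq:zcheck}
\end{equation}

Third, $z^{r-s}/\pi$ is a unit of $\cO$, and the remainders modulo $\pi$ have degree less than $r$. So $\Lambda^\infty$ is also generated by $z^{-s}\varepsilon,e_1,\ldots,e_{k-1}$.

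\subsection{Splitting the Code}

In this subsection assume $d\le d_0$, so that $s\le s_0$. Let $Y$ be the free graded $\Lambda$-module with generators $h_v$ of degree $|v|$, for $v\in\mathcal T_s$. Put
\[
\hat h_o=h_o,\qquad \hat h_{vq}=z(h_{vq}-z^{-q}\varepsilon h_v),\qquad
Y^Z=\sum_v\Lambda^Zh_v,\qquad Y^\infty=\sum_v\Lambda^\infty\hat h_v.
\]
By the third fact, $(Y^Z,Y^\infty)$ is the pair $(X^\emptyset,X^\infty)$ that we would get with both $r$ and $s_0$ replaced by $s$, and with $\varepsilon$ in the role of $e_0$. We write $Y(\lambda)$ for the fiber of $Y^Z$.

\begin{lemma}\label{lem:indices}
For every $t$, the indices of $(X_t^Z,X_t^\infty)$ are nonnegative and the indices of $(Y_t^Z,Y_t^\infty)$ are zero.
\end{lemma}
\begin{proof}
Suppose that a functional $f\ne0$ maps $X_t^Z$ into $\F[z]$ and $X_t^\infty$ into $z^{-1}\cO$. Its values on the monomials are polynomials. Put $a_{I,v}=f(e_Ie_0g_v)$ and apply $f$ to the three kinds of elements in \eqref{eq:basis}. The first gives $f(e_Ig_o)=0$. The second gives $\deg a_{I,v}<r-s_0+\kappa_v$. The third shows that $f(e_Ig_{vq})=\lfloor a_{I,v}/z^q\rfloor$ and that the coefficient of $z^{q-1}$ in $a_{I,v}$ is zero. As this holds for $1\le q\le\kappa_v$, the power $z^{\kappa_v}$ divides $a_{I,v}$.

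Since $f\neq0$, some $a_{I,v}$ is nonzero. Choose one with $|v|$ minimal. Then $f(e_{I'}g_v)=0$ for every $I'$ with $|I'|+|v|=t$, so $f(e_I\varepsilon g_v)=a_{I,v}/\pi$. This is a polynomial, and $0\notin Z$. Hence $z^{\kappa_v}\pi$ divides $a_{I,v}$, and
\[
\deg a_{I,v}\ge\kappa_v+r-s\ge\kappa_v+r-s_0,
\]
a contradiction. By (P1), the indices of $(X_t^Z,X_t^\infty)$ are nonnegative.

The case $r=s_0=s$, $Z=\emptyset$ of this argument shows that the indices for $Y_t$ are nonnegative. In that case the basis \eqref{eq:basis} is triangular with respect to the monomials. Apart from diagonal entries equal to $1$, each pair $(I,v)$ with $|I|+|v|=t-1$ contributes one entry $z^{-\kappa_v}$ and $\kappa_v$ entries $z$. By (P3) the indices sum to zero, so they all vanish.
\end{proof}

Call a $K$-linear map between the modules $X$ and $Y$, or from one of them to itself, {\em regular} if it maps the $Z$-lattice into the $Z$-lattice and the $\infty$-lattice into the $\infty$-lattice. A regular map induces a map on each fiber.

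\begin{lemma}\label{lem:split}
(a) A regular $\Lambda$-linear map $\eta:Y\to Y$ with $\eta(h_o)=0$ is zero.

(b) There are regular, degree-preserving, $\Lambda$-linear maps $\phi:Y\to X$ and $\psi:X\to Y$, depending only on $Z$, such that $\psi\phi=\mathrm{id}$.
\end{lemma}
\begin{proof}
(a) Suppose that $\eta(h_v)=0$. Then $\eta(h_{vq})\in Y^Z$ and $z\eta(h_{vq})=\eta(\hat h_{vq})\in Y^\infty$. By Lemma \ref{lem:indices}, the two lattices have a common basis. In this basis the coordinates of $\eta(h_{vq})$ are polynomials in $z^{-1}\cO$, so they vanish. The claim follows by induction on the depth.

(b) By Lemma \ref{lem:indices} we may use (P2) in each degree of $X$ and $Y$. Define the maps on the free generators recursively by
\[
\phi(h_o)=g_o,\quad \phi(h_{vq})=[z^{-q}\varepsilon\,\phi(h_v)],\qquad\qquad
\psi(g_o)=h_o,\quad \psi(g_{vq})=[z^{-q}e_0\,\psi(g_v)].
\]
Then $\phi(h_v)\in X^Z$ and $\phi(\hat h_v)\in X^\infty$ for all $v$, so $\phi$ is regular. The same reasoning applies to $\psi$. Now apply (a) to $\psi\phi-\mathrm{id}$.
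\end{proof}

Write $\chi(z)=\prod_{i\ne j}(z-\lambda_i)=\sum_{t=0}^{n-1}\chi_tz^t$, where the product is over all $n-1$ nodes other than $j$. Define a $K$-linear functional $u$ on the degree-one part $\Lambda_1$ by
\[
u(e_0)=\sum_{t=0}^r\chi_tz^t,\qquad u(e_i)=\chi_{r+i}\quad(1\le i\le k-1).
\]
The value of $u(p(\lambda))$ at $z=\lambda$ is $\chi(\lambda)$, and $u(e_{k-1})=1$. Since $\chi$ vanishes on $Z$, we have $u(\varepsilon)\in\F[z]$. Also $u(z^{-r}e_0)\in\cO$.

\begin{lemma}\label{lem:der}
There is a regular map $\partial:Y\to Y$, lowering degrees by one, such that $\partial^2=0$ and
\begin{equation}
\partial(xy)=u(x)\,y-x\,\partial y\qquad(x\in\Lambda_1,\ y\in Y). \label{eq:leibniz}
\end{equation}
\end{lemma}
\begin{proof}
Let $\iota$ be contraction with $u$ on $\Lambda$. For any choice of the elements $\partial h_v$, the formula
\[
\partial(\omega h_v)=\iota(\omega)h_v+(-1)^{\deg\omega}\omega\,\partial h_v
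\]
defines a $K$-linear map satisfying \eqref{eq:leibniz}. Choose $\partial h_o=0$ and, recursively, $\partial h_{vq}=[z^{-q}\partial(\varepsilon h_v)]$. Then $\partial h_v\in Y^Z$ and $\partial\hat h_v\in Y^\infty$ for all $v$. The functional $u$ maps the generators of $\Lambda^Z$ into $\F[z]$ and those of $\Lambda^\infty$ into $\cO$, so \eqref{eq:leibniz} shows that $\partial$ is regular. Applying \eqref{eq:leibniz} twice gives $\partial^2(xy)=x\,\partial^2y$. Hence $\partial^2=0$ by Lemma \ref{lem:split}(a).
\end{proof}

\subsection{The Repair}

Let $d\le d_0$. For $i\in H\cup\{j\}$, work in the fibers at $\lambda_i$ and write
\[
c_i'=\psi(c_i),\qquad c_i''=c_i-\phi(c_i').
\]
By Lemma \ref{lem:split}, $\psi$ maps $N(\lambda_i)$ onto $p(\lambda_i)Y_m(\lambda_i)$, a space of dimension $A_m(d)$, and $\phi$ maps this space into $N(\lambda_i)$. So $c_i''$ lies in $N(\lambda_i)\cap\ker\psi$, which has dimension $A_m(d_0)-A_m(d)$. We recover $c_j'$ and $c_j''$ separately.

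{\em Recovering $c_j'$.} Fix a common basis of $Y_t^Z$ and $Y_t^\infty$ for each $t$, and use it to identify all the fibers $Y_t(\lambda)$ with one $\F$-space. The matrix entries of $\partial$ lie in $\F[z]\cap\cO=\F$, so $\partial$ is the same map on every fiber. Each coordinate of $\psi$ in degree $m+1$ is a $Z$-check. Therefore \eqref{eq:zcheck} gives $c_j'=-\sum_{i\in H}c_i'$.

Helper $i$ sends $\partial c_i'$, and the newcomer computes $\partial c_j'=-\sum_{i\in H}\partial c_i'$. In the fiber at $\lambda_j$ we have $p(\lambda_j)c_j'=0$, so \eqref{eq:leibniz} gives
\[
\chi(\lambda_j)\,c_j'=p(\lambda_j)\,\partial c_j'.
\]
As $\chi(\lambda_j)\ne0$, this determines $c_j'$.

To find the size of the message of helper $i$, put $S_t=p(\lambda_i)Y_t(\lambda_i)$, so that $\dim S_t=A_t(d)$ for $0\le t\le m$ and $S_{-1}=0$. Since $\chi(\lambda_i)=0$, the map $\partial$ anticommutes with $p(\lambda_i)$ in this fiber, and so $\partial S_t\subseteq S_{t-1}$. Multiplication by $e_{k-1}$ maps $S_t$ into $S_{t+1}$, and $\partial e_{k-1}+e_{k-1}\partial=\mathrm{id}$ by \eqref{eq:leibniz}. Together with $\partial^2=0$, this shows that the kernel of $\partial$ on $S_t$ is $\partial S_{t+1}$. Thus $\dim\partial S_0=0$ and $\dim\partial S_t+\dim\partial S_{t+1}=A_t(d)$. By \eqref{eq:id}, $\dim\partial S_m=B_m(d)$. The message takes $B_m(d)$ symbols per component.

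{\em Recovering $c_j''$.} If $f$ is a $Z$-check, then so is $f\circ(\mathrm{id}-\phi\psi)$, because $\phi$ and $\psi$ are regular. So \eqref{eq:zcheck} also holds for the vectors $c_i''$. Since $s$ divides $L$, we can partition the components into groups of $s$ that differ only in the evaluation point of node $j$. Within a group, $Z$, $\phi$, $\psi$ and the evaluation points of the helpers are the same. Number its components by $b=1,\ldots,s$.

For each group, helper $i$ sends $\sum_bc''_{i,b}$, which takes $A_m(d_0)-A_m(d)$ symbols. The newcomer then knows
\[
\sum_{b=1}^sf(c''_{j,b})=-\sum_{i\in H}f\Big(\sum_{b=1}^sc''_{i,b}\Big)
\]
for every $Z$-check $f$. The set $Z$ and the $s$ evaluation points of node $j$ make up $r$ distinct elements. By Lemma \ref{lem:interp}, a $Z$-check can be prescribed arbitrarily on the $s$ spaces that contain the vectors $c''_{j,b}$. Hence each $c''_{j,b}$ is determined.

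The newcomer now has $c_j=\phi(c_j')+c_j''$ in every component. By \eqref{eq:id}, the download per helper, divided by the number $L^n$ of components, is
\[
B_m(d)+\frac{A_m(d_0)-A_m(d)}{s}=\frac{A_m(d_0)-\binom{k-1}{m}}{s}=\frac{s_0}{s}B_m(d_0).
\]

If $d>d_0$, apply the grouping step to the vectors $c_i$ themselves. It uses only \eqref{eq:zcheck} and Lemma \ref{lem:interp}, and it gives $\beta_d=\alpha/s$. \hfill$\square$

\section{Proof of Theorem \ref{thm:region}}\label{app:region}

The codes of Theorem \ref{thm:code} can all be taken over one field, so every nonnegative combination of their parameter tuples with $\M>0$ is linearly achievable. For $d>d_0$ we may also replace their $\beta_d$ by $d_0\beta_{d_0}/d$, as in \cite{MKM}. To do so, take $n!$ copies of the code and divide them into groups of $d$. Arrange the $d$ helpers on a cycle, and repair the copies in a group from the $d$ cyclic intervals of $d_0$ helpers. Each helper then serves $d_0$ copies per group.

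(a) The condition is necessary by \cite[Theorem 1]{TianLinear}. For sufficiency, combine the codes of Theorem \ref{thm:code} for $d_0$ with weights $c_m$ that attain $C_{d_0}(\alpha,\beta_{d_0})$. The resulting download per helper is at most $s_{d_0}\beta_{d_0}/s_d$ for $d\le d_0$, and at most $\min(\alpha/s_d,\,d_0\beta_{d_0}/d)$ for $d>d_0$. It is at most $\beta_d$ because $d_0$ is a bottleneck.

(b) Only sufficiency needs proof, so assume \eqref{eq:func}. Suppose first that $\alpha\le\alpha_e(d_1)$. From \eqref{eq:func} we get $\alpha\ge\M/k$ and
\begin{equation}
s_d\beta_d\ge\M-(k-1)\alpha\qquad(d\in D). \label{eq:last}
\end{equation}
Take $d_0=d_1$ in Theorem \ref{thm:code}. When scaled to file size $\M$, modes $k$ and $k-1$ have storage $\M/k$ and $\alpha_e(d_1)$. By \eqref{eq:id}, both meet \eqref{eq:last} with equality for all $d\in D$. So does the convex combination of the two that has storage $\alpha$.

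Now let $k=2$. Put $a=\min(\alpha,\min_{d\in D}d\beta_d)$ and $b=\min(\alpha,\min_{d\in D}(d-1)\beta_d)$. Then $\M\le a+b$, $\frac12\le b/a\le1$, and
\[
\beta_d\ge f_d(a,b):=\max\Big(\frac ad,\frac b{d-1}\Big).
\]
It suffices to achieve storage $a$, file size $a+b$ and downloads $f_d(a,b)$. For $(a,b)=(d_0,d_0-1)$ with $2\le d_0<n$, mode $1$ for $d_0$ does this: its download is $(d_0-1)/(d-1)$ for $d\le d_0$ and can be made $d_0/d$ for $d>d_0$. For $(a,b)=(1,1)$, mode $2$ with $d_0=n-1$ does it.

These pairs have ratios $b/a=\frac12,\frac23,\ldots,\frac{n-2}{n-1},1$. Any other pair is a nonnegative combination of two consecutive ones. Each $f_d$ is linear on the cone that those two span, since its only breakpoint $b/a=(d-1)/d$ is in the list. Space sharing completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:loss}}\label{app:loss}

Sufficiency is Theorem \ref{thm:region}(a) with $d_0=d_1$. For the converse, take a linear code and any $d\in D$, and put
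\[
s=s_d,\qquad\beta=\beta_d,\qquad\gamma=\min_{d'\in D}s_{d'}\beta_{d'}.
\]
Let $W_i$ be the space of linear functionals of the file that node $i$ can compute. Any $k$ of these spaces span the whole dual of the file space, which has dimension $\M$. Any $k-1$ of them span a subspace of codimension at most $\gamma$, since a $k$th node can be repaired from these $k-1$ nodes and $s_{d'}$ further helpers. In particular,
\begin{equation}
\M\le(k-1)\alpha+\gamma. \label{eq:cut}
\end{equation}

We recall the lifted ranks of \cite{TianLinear}. Consider only the nodes $1,\ldots,d+1$, each repaired from the other $d$. Let $P_{\ell i}\subseteq W_\ell$ be the space sent by $\ell$ to $i$, so that $\dim P_{\ell i}\le\beta$ and $W_i\subseteq\sum_{\ell\ne i}P_{\ell i}$. Extend the field $\F$ if necessary, choose distinct $z_1,\ldots,z_{d+1}\in\F$, and put $v_i^{(t)}=(1,z_i,\ldots,z_i^{t-1})$. For a set $J$ of nodes and $\ell\notin J$, define
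\[
R_t(\ell,J)=\dim\sum_{i\in J}P_{\ell i}\otimes v_i^{(t)}\le|J|\beta,\qquad R_0(\ell,J)=0.
\]
Let $\bar R_t(j)$ be the average over all such pairs with $|J|=j$. Put $x_t=\bar R_t(k)$ and $y_t=\sum_{j=1}^{k-1}\bar R_t(j)$, and note that $y_t\le\binom k2\beta$. For $t\ge1$, \cite[Lemma 2]{TianLinear} states that
\begin{equation}
\dim\Big(W_\ell\otimes v_\ell^{(t)}+\sum_{i\in J}P_{\ell i}\otimes v_i^{(t)}\Big)=\dim W_\ell+R_{t-1}(\ell,J), \label{eq:reduce}
\end{equation}
and \cite[Proposition 1]{TianLinear}, with $\dim W_i\le\alpha$, gives
\begin{align}
t\M-(t-1)k\alpha&\le sx_t+y_t-y_{t-1}, \label{eq:O}\\
0&\le(t+2)y_t-(k-t-1)x_t-t(x_{t+1}+y_{t+1}). \label{eq:Del}
\end{align}
The next lemma brings in the other degrees. Its proof follows Tian's proof of \eqref{eq:O}, except that the repair relations of the last node are replaced by the relations among the $k$ nodes themselves.

\begin{lemma}\label{lem:new}
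For every $t\ge1$,
\begin{equation}
t\M-(t-1)k\alpha\le s(k-1)\beta+\gamma+y_t-y_{t-1}. \label{eq:Onew}
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal N$ be the space of tuples $(w_1,\ldots,w_{d+1})$ with $w_\ell\in W_\ell$ and $\sum_\ell w_\ell=0$. For $i<k$, let $\mathcal N_i\subseteq\mathcal N$ consist of the tuples with $w_\ell\in P_{\ell i}$ for all $\ell\ne i$. Its projection to coordinate $i$ is all of $W_i$. Let $\mathcal N_k\subseteq\mathcal N$ consist of the tuples with $w_\ell=0$ for all $\ell>k$. It has dimension $\sum_{j\le k}\dim W_j-\M$. Its projection to coordinate $k$ is $W_k\cap(W_1+\cdots+W_{k-1})$, which has codimension at most $\gamma$ in $W_k$.

For $0\le j\le k$, put $G_j=\sum_{i\le j}\mathcal N_i\otimes v_i^{(t)}$ and $J_j=\{1,\ldots,j-1\}$. For $j\ge1$, project $G_j$ to coordinate $j$ and reduce modulo $\sum_{i<j}P_{ji}\otimes v_i^{(t)}$. This map kills $G_{j-1}$. For $j<k$, its image is that of $W_j\otimes v_j^{(t)}$, so \eqref{eq:reduce} gives
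\[
\dim G_j-\dim G_{j-1}\ge\dim W_j+R_{t-1}(j,J_j)-R_t(j,J_j).
\]
For $j=k$ the same bound holds with $\gamma$ subtracted from the right side.

Next project $G_k$ to the $s$ coordinates $\ell>k$. The image in coordinate $\ell$ lies in $\sum_{i<k}P_{\ell i}\otimes v_i^{(t)}$, of dimension at most $(k-1)\beta$. The kernel lies in $\mathcal N_k\otimes\F^t$. Combining the two estimates,
\[
\sum_{j=1}^k\big(\dim W_j+R_{t-1}(j,J_j)-R_t(j,J_j)\big)-\gamma\le\dim G_k\le s(k-1)\beta+t\Big(\sum_{j=1}^k\dim W_j-\M\Big).
\]
Collect the terms $\dim W_j$ on the right, bound them by $\alpha$, and average over all orderings of the $d+1$ nodes. This gives \eqref{eq:Onew}.
\end{proof}

\begin{lemma}\label{lem:outer}
For each $1\le T\le k$ there is a linear form $\Phi_T$ on $\mathbb R^3$, depending only on $k$, $d$ and $T$, that vanishes on the cascade triples of modes $T-1$ and $T$ and satisfies
\begin{equation}
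s_d\beta_d-\min_{d'\in D}s_{d'}\beta_{d'}\le\Phi_T(\alpha,\beta_d,\M) \label{eq:outer}
\end{equation}
for every linearly achievable tuple.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:outer} is preserved by scaling and limits, so it is enough to consider a code. For $T=k$, take $\Phi_k=(k-1)\alpha+s\beta-\M$ and use \eqref{eq:id} and \eqref{eq:cut}.

Let $T<k$. Put $\nu_1=q_1=1$ and $p_1=s$. For $1\le t\le k-2$, define
\[
\rho_t=\frac{p_t}{k-t-1},\qquad \nu_{t+1}=q_t+(t+2)\rho_t,\qquad p_{t+1}=s\nu_{t+1}-t\rho_t,\qquad q_{t+1}=\nu_{t+1}-t\rho_t.
\]
These numbers are positive, since $p_{t+1}\ge q_{t+1}=q_t+2\rho_t$. Also $p_t\le s\nu_t$. Add the inequalities \eqref{eq:O} for $t\le T$ with weights $\nu_t$ and the inequalities \eqref{eq:Del} for $t<T$ with weights $\rho_t$. By induction on $T$, the right sides add up identically to $p_Tx_T+q_Ty_T$.

Now move the part $p_T/s$ of the weight $\nu_T$ from \eqref{eq:O} to \eqref{eq:Onew}. This replaces $p_Tx_T$ by $p_T((k-1)\beta+\gamma/s)$. With $y_T\le\binom k2\beta$, we obtain \eqref{eq:outer} for
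\[
\Phi_T(\alpha,\beta,\M)=\frac{s}{p_T}\Big[\Big(kp_T+\binom k2q_T\Big)\beta-\sum_{t=1}^T\nu_t\big(t\M-(t-1)k\alpha\big)\Big].
\]

It remains to show that $\Phi_T(A_m,B_m,F_m)=0$ for $m\in\{T-1,T\}$. By the identity above, it suffices to find numbers $x_t,y_t$ with $y_0=0$, $x_T=kB_m$ and $y_T=\binom k2B_m$ that give equality in \eqref{eq:Del}, and in \eqref{eq:O} for $t\le m+1$, at this triple. Put $\tau=s-1$ and take
\[
x_t=\sum_{w=0}^m\tau^{m-w}\binom kw\min(t,w),\qquad
y_t=\sum_{w=0}^m\tau^{m-w}\binom kw\sum_{i=1}^{\min(t,w)}\Big(k-\frac{i(k+1)}{w+1}\Big).
\]
For $w\le t$, the factors multiplying $\tau^{m-w}\binom kw$ are $w$ in $x_t$ and $w(k-1)/2$ in $y_t$. As $m\le T$, this gives the required values of $x_T$ and $y_T$. It also shows that these $w$ contribute zero to the right side of \eqref{eq:Del}. For $w>t$, the factor in $(t+2)y_t-ty_{t+1}$ and the factor in $(k-t-1)x_t+tx_{t+1}$ both equal $tk$. So \eqref{eq:Del} is an equality.

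For $1\le t\le m+1$ we have
\begin{align*}
sx_t=x_t+\tau x_t&=\sum_{w=0}^m\tau^{m-w}\Big[\binom kw\min(t,w)+\binom k{w+1}\min(t,w+1)\Big]-t\binom k{m+1},\\
y_t-y_{t-1}&=\sum_{w=t}^m\tau^{m-w}\Big[(k-t)\binom kw-t\binom k{w+1}\Big].
\end{align*}
For $w<t$, the first bracket equals $k\binom kw$. For $w\ge t$, the two brackets add up to $k\binom kw$. The total is therefore $kA_m-t\binom k{m+1}=tF_m-(t-1)kA_m$, and \eqref{eq:O} is an equality.
\end{proof}

To finish the proof of Theorem \ref{thm:loss}, take $d=d_1$. By the description of $\beta_d^e$ in Section II, the triple $(\alpha,\beta_{d_1}^e(\alpha),\M)$ is a linear combination of the cascade triples of modes $T-1$ and $T$ for some $T$. The horizontal part of the graph corresponds to $T=1$. For this $T$ the right side of \eqref{eq:outer} is zero, so $s_{d'}\beta_{d'}\ge s_{d_1}\beta_{d_1}$ for every $d'\in D$. \hfill$\square$

\section{Proof of Theorem \ref{thm:noloss}}\label{app:noloss}

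The values $\beta_d^*(\alpha)$ satisfy \eqref{eq:last}, so the first construction in the proof of Theorem \ref{thm:region}(b) shows that (iii) implies (i). Since $\beta_d^*(\alpha)\le\beta_d^e(\alpha)$, (i) implies (ii).

For the remaining implication, scale to $\M=1$ and put $\Gamma_d(\alpha)=s_d\beta_d^e(\alpha)$. By Theorem \ref{thm:loss}, (ii) implies $\Gamma_{d_2}(\alpha)\ge\Gamma_{d_1}(\alpha)$. It therefore suffices to show that
\begin{equation}
\Gamma_{d_2}(\alpha)<\Gamma_{d_1}(\alpha)\qquad\text{for all }\alpha>\alpha_e(d_1). \label{eq:strict}
\end{equation}

The graph of $\Gamma_d$ joins the points $Q_m(d)=(A_m,s_dB_m)/F_m$ and starts at $Q=Q_k(d)=(1/k,1/k)$. By \eqref{eq:id}, it follows the line $1-(k-1)\alpha$ on the interval $[1/k,\alpha_e(d)]$, while $Q_m(d)$ is strictly above this line for $m\le k-2$. Moreover,
\[
(A_m,\ s_dB_m,\ F_m)=A_m(d)\,(1,1,k)-\Big(0,\binom{k-1}{m},\binom k{m+1}\Big),
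\]
and $A_m(d_1)>A_m(d_2)$ for $m\ge1$. So for $1\le m<k$, the point $Q_m(d_1)$ lies in the interior of the chord from $Q$ to $Q_m(d_2)$. Taking $m=k-1$ shows that $\alpha_e(d_1)<\alpha_e(d_2)$ and that the two graphs meet at $Q_{k-1}(d_1)$.

If $k=2$, then $\Gamma_{d_1}$ is constant after $\alpha_e(d_1)$, whereas $\Gamma_{d_2}$ decreases strictly until $\alpha_e(d_2)$. This gives \eqref{eq:strict}.

If $k\ge3$, let $1\le m\le k-2$. The convex function $\Gamma_{d_2}$ is not affine between $Q$ and $Q_m(d_2)$, because it starts along the line $1-(k-1)\alpha$ and ends above it. Hence $Q_m(d_1)$ is strictly above the graph of $\Gamma_{d_2}$. By convexity, \eqref{eq:strict} holds along the segments joining $Q_{k-1}(d_1),\ldots,Q_1(d_1)$. After $Q_1(d_1)$, the function $\Gamma_{d_1}$ is constant and $\Gamma_{d_2}$ is nonincreasing, so \eqref{eq:strict} holds there too. \hfill$\square$

\begin{thebibliography}{99}

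\bibitem{Dimakis} A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, ``Network coding for distributed storage systems,'' {\em IEEE Trans. Inf. Theory}, vol. 56, no. 9, 2010.

\bibitem{Tian433} C. Tian, ``Characterizing the rate region of the $(4,3,3)$ exact-repair regenerating codes,'' {\em IEEE J. Sel. Areas Commun.}, vol. 32, no. 5, 2014.

\bibitem{Cascade} M. Elyasi and S. Mohajer, ``Cascade codes for distributed storage systems,'' arXiv:1901.00911.

\bibitem{Moulin} I. Duursma, X. Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' arXiv:2006.08911.

\bibitem{TianLinear} C. Tian, ``Exact storage--repair-bandwidth tradeoff for linear exact-repair regenerating codes,'' arXiv:2612.41270.

\bibitem{TianKD} C. Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189.

\bibitem{Mohajer} S. Mohajer, ``Information-theoretic optimality of cascade codes for $k=4$,'' arXiv:2612.31956.

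\bibitem{ATVC} V. Aggarwal, C. Tian, V. A. Vaishampayan, and Y.-F. R. Chen, ``Distributed data storage systems with opportunistic repair,'' in {\em Proc. IEEE INFOCOM}, 2014; arXiv:1311.4096.

\bibitem{Cadambe} V. R. Cadambe, S. A. Jafar, H. Maleki, K. Ramchandran, and C. Suh, ``Asymptotic interference alignment for optimal repair of MDS codes in distributed storage,'' {\em IEEE Trans. Inf. Theory}, vol. 59, no. 5, 2013.

\bibitem{YeBarg} M. Ye and A. Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' {\em IEEE Trans. Inf. Theory}, vol. 63, no. 4, 2017; arXiv:1604.00454.

\bibitem{MMK} K. Mahdaviani, S. Mohajer, and A. Khisti, ``Product matrix MSR codes with bandwidth adaptive exact repair,'' arXiv:1708.03402.

\bibitem{LLT} Y. Liu, J. Li, and X. Tang, ``Optimal repair/access MDS array codes with multiple repair degrees,'' arXiv:2205.13446.

\bibitem{MKM} K. Mahdaviani, A. Khisti, and S. Mohajer, ``Bandwidth adaptive \& error resilient MBR exact repair regenerating codes,'' arXiv:1711.02770.

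\bibitem{HM} M. Hazewinkel and C. F. Martin, ``A short elementary proof of Grothendieck's theorem on algebraic vectorbundles over the projective line,'' {\em J. Pure Appl. Algebra}, vol. 25, 1982.

\bibitem{Hess} F. Hess, ``Computing Riemann--Roch spaces in algebraic function fields and related topics,'' {\em J. Symbolic Comput.}, vol. 33, 2002.

\end{thebibliography}

\end{document}
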